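\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\alg}{\mathrm{Alg}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Edge Differential Privacy Matches Optimal $k$-Anonymity\\ Once $k$ and the Average Degree Are Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse user--feature graph cannot in general be published under edge differential privacy without losing most of its edges, and this has been taken as a reason to use $k$-anonymity instead. We show that above logarithmic thresholds $k$-anonymity has essentially no advantage in accuracy on any graph. Fix $\eps,\eta>0$, consider $n$ users and $m$ features, and let $C\log m\le k\le n$, where $C$ depends only on $\eps$ and $\eta$. We give a polynomial-time $\eps$-edge differentially private mechanism whose output, with high probability, differs from the input in at most $1+\eta$ times as many edges as the \emph{best} $k$-anonymous graph does, plus $O(n\log n)$. If the average user degree is at least $C\log n$, the mechanism also comes within $\eta$ of the best Jaccard similarity of a $k$-anonymous graph. It needs no trusted curator, and each user sends one message. For $m\ge n$, and for $k$ and degrees up to $n^{1/4}$, we prove that both thresholds are necessary up to constant factors, and that our dependence on $\eps$ is optimal among one-round local mechanisms. We also give sparse graphs on which the mechanism has Jaccard similarity $1-o(1)$ while every $k$-anonymous graph has similarity at most $1/\sqrt{k}+o(1)$.
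\end{abstract}

\section{Introduction}
Suppose that we hold a table recording which users have which features, and that we wish to publish all of it while protecting the users. The table is a sparse binary matrix, or equivalently a sparse bipartite graph. We do not know how the published graph will be used, so we ask that it agree with the true one on as many edges as possible.

Two kinds of protection are common. \emph{Differential privacy}~\cite{DMNS} limits how much the distribution of the output can depend on a small part of the input, here a single edge. It survives post-processing, side information and repeated releases. \emph{$k$-Anonymity}~\cite{Sweeney} requires each published row to be shared by at least $k$ users, and offers no comparable guarantee~\cite{GKS}.

Esfandiari, Epasto, Mirrokni and Munoz Medina~\cite{EEMM} argued that sparse graphs nevertheless call for $k$-anonymity. They proved that an $\eps$-edge differentially private mechanism with constant Jaccard similarity on all graphs needs $\eps=\Omega(\log nm)$. They then introduced smooth-$k$-anonymity, and studied approximation algorithms for graphs that admit a good anonymization. In their experiments, randomized response needed $\eps$ as large as $11$ to equal the accuracy of $k=16$. They closed by asking for a better understanding of how these notions relate.

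The two halves of that argument use different standards. The lower bound concerns the worst graph, while the anonymization algorithms are judged only on graphs that can be anonymized well. The question that decides between the two notions is therefore left open: \emph{can differential privacy publish, efficiently and equally well, every graph that $k$-anonymity can publish?}

We show that it can once $k$ and the average degree $d$ are logarithmic, and that it cannot below these thresholds. For fixed $\eps$ and $\eta$ our results are as follows.

\medskip\noindent
{\bf Matching the optimum.} If $k\ge C\log m$, a polynomial-time $\eps$-edge differentially private mechanism changes, with high probability, at most $(1+\eta)\opt_k+O(n\log n)$ edges. Here $\opt_k$ is the least number of changes that makes the graph $k$-anonymous. If also $d\ge C\log n$, the mechanism attains the best Jaccard similarity of any $k$-anonymous graph up to $\eta$, whatever that similarity is (Theorem~\ref{thm:main}). The benchmark includes smooth-$k$-anonymity and $k$-anonymity by suppression. The mechanism is local and uses one round.

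\medskip\noindent
{\bf The exchange rate between $k$ and $\eps$.} For $m\ge n$ and $k,d\le n^{1/4}$, the smallest $\eps$ at which a one-round local mechanism matches $k$-anonymity, up to a small fixed loss, satisfies
\[
\min\{\eps,\eps^2\}=\Theta\Big(\frac{\log m}{k}+\frac{\log n}{d}\Big).
\]
When this $\eps$ is at least $1$, a trusted curator with unlimited time gains only a constant factor (Theorem~\ref{thm:lower}).

\medskip\noindent
{\bf Beyond $k$-anonymity.} The same mechanism competes with graphs in which each user belongs to several groups. As a result, it can have similarity $1-o(1)$ where $k$-anonymity has at most $1/\sqrt{k}+o(1)$ (Theorem~\ref{thm:sep}). For $k\ge C\log(nm)$, a private output can also be made smooth-$k$-anonymous at the cost of a constant factor in the number of changes (Corollary~\ref{cor:smooth}).

\medskip
There are two computational obstacles. First, noise added to every entry makes the matrix dense. Finding the groups in it is a planted dense subgraph problem, at a size for which we know no polynomial-time algorithm. Second, even without privacy, the anonymization algorithms we know lose a constant factor. We overcome the first obstacle with short private sketches. We overcome the second by never searching for the optimal groups. We build a weighted graph that no $k$-anonymous graph can tell apart from the input, and then round it.

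Our comparison concerns accuracy. Edge privacy protects individual edges, and does not hide that a user belongs to a large group. Our constants are also too large to say anything about the datasets tested in~\cite{EEMM}.

\section{Related work}
Optimal $k$-anonymity by suppression is NP-hard~\cite{MW} and has a polynomial-time $O(k)$-approximation~\cite{AFK}. When edges may also be added, lower-bounded facility location~\cite{Svitkina,AS} gives a constant factor for the number of changes~\cite{MN,EEMM}. Li, Qardaji and Su~\cite{LQS} showed that sampling followed by a data-independent anonymization is differentially private. That result does not compete with the best data-dependent anonymization.

Much of the work on private synthetic graphs preserves cuts~\cite{GRU,EKKL}. Recent polynomial-time algorithms do so with a small multiplicative error and a nearly linear additive error~\cite{EKK,LM}. Preserving cuts does not preserve edges: two independent sparse random graphs have similar cuts and almost no edges in common. For correlation clustering, Cohen-Addad et al.~\cite{CFL} obtained a constant factor with nearly linear additive error, using a trusted curator and $(\eps,\delta)$-privacy. Corollary~\ref{cor:cc} gives nearly linear additive error with pure privacy in one local round.

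We use several known ideas. Private estimation of distances from noisy linear sketches appears in~\cite{KKMM,PS}, and our sketch is a variant of CountSketch~\cite{CCF}. Our initial algorithm is a form of neighborhood smoothing~\cite{ZLZ}. The improved algorithm follows the energy argument of weak regularity~\cite{FK,TTV}, which Gupta, Roth and Ullman~\cite{GRU} used for private release. It removes noise by projection, as in~\cite{NTZ}. The idea that a predictor which passes tests for a class, and for its own rounding, competes with that class comes from work on omniprediction~\cite{GHKRW}. Our contribution is a tractable family of tests that controls all $k$-anonymous graphs at once, and an analysis whose error scales with $\opt_k$ and uses one round of messages.

\section{Setup}
Let $U$ be a set of $n\ge2$ users and $F$ a set of $m\ge2$ features. We identify a bipartite graph $H$ on $U\cup F$ with its edge set and with its $0/1$ matrix, and write $|H|$ for its number of edges. The input is $G=(U\cup F,E)$. Its matrix is $A$, and the row of user $u$ is $x_u$.

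For vectors and matrices, $\ip{\cdot}{\cdot}$ is the entrywise inner product, $\|\cdot\|$ is the corresponding Euclidean norm, and $\|\cdot\|_1$ is the sum of absolute values. Logarithms are natural. Running times count arithmetic operations on real numbers.

\begin{definition}[Edge differential privacy]
A mechanism $\cM$ is $\eps$-edge differentially private if $\Pr[\cM(G)\in O]\le e^{\eps}\Pr[\cM(G')\in O]$ for all sets of outputs $O$ and all graphs $G,G'$ that differ in one edge.
\end{definition}

\begin{definition}[One-round local mechanism]
In a one-round local mechanism, each user sends a server one message, computed from her row, her own coins and a public random string. The server computes the output from the messages and the string. The mechanism has parameter $\eps$ if, for every value of the string, changing one entry of a row changes the probability of any set of that user's messages by a factor of at most $e^\eps$.
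\end{definition}

Such a mechanism is $\eps$-edge differentially private, even against the server. Throughout we write
\[
\beps=\min\{\eps,\eps^2\}.
\]

\begin{definition}[$k$-anonymity and smooth-$k$-anonymity~\cite{EEMM}]
A class of a graph $H$ is a maximal set of users with the same row. The graph is $k$-anonymous if every class has at least $k$ users. It is smooth-$k$-anonymous for $G$ if, in addition, for every edge $(u,f)$ of $H$, at least half of the class of $u$ is adjacent to $f$ in $G$.
\end{definition}

\begin{definition}[Utility]
The edit distance and the Jaccard similarity of $H$ are
\[
\Delta(H)=\|A-H\|_1,\qquad J(G,H)=\frac{|E\cap H|}{|E\cup H|}.
\]
We write $\opt_k$ for the minimum of $\Delta(H)$ over all $k$-anonymous graphs $H$.
\end{definition}

We assume $E\neq\emptyset$ in statements about $J$. We always have $k\le n$, so the empty graph is $k$-anonymous and $\opt_k\le|E|$.

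\section{Comparison of privacy notions}
Our main result compares one private release with all $k$-anonymous graphs simultaneously. It is proved in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eps>0$, $1/n\le\eta\le1$ and
\[
\frac{C\log m}{\eta^4\,\beps}\le k\le n,\qquad\text{and put}\qquad \Gamma=\frac{Cn\log n}{\eta^8\,\beps}.
\]
There is a one-round local mechanism with parameter $\eps$, running in time polynomial in $n$ and $m$, that outputs two graphs $Q_1,Q_2$, a matrix $B\in[0,1]^{n\times m}$ and a number $\kappa\ge0$. For every input $G$, with probability at least $1-1/n$, all of the following hold.
\begin{enumerate}
\item[(a)] $\Delta(Q_1)\le(1+\eta)\opt_k+\Gamma$.
\item[(b)] For every $k$-anonymous graph $H$,
\[
1-J(G,Q_2)\le(1+\eta)\big(1-J(G,H)\big)+\Gamma/|E|.
\]
\item[(c)] For every $t\ge1$ and every edge-disjoint union $H$ of $t$ graphs that are each $k$-anonymous,
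\[
J(G,Q_2)\ge J(G,H)-\eta\sqrt t-\Gamma/|E|.
\]
\item[(d)] For every $k$-anonymous graph $H$,
\[
\big|\,\|B-H\|_1+\kappa-\Delta(H)\big|\le\eta\,\Delta(H)+\Gamma.
\]
\end{enumerate}
\end{theorem}

The graphs $Q_1$ and $Q_2$ need not be $k$-anonymous. Let $d=|E|/n$. By (b), the Jaccard similarity of $Q_2$ is at least that of the best $k$-anonymous graph minus $2\eta$ whenever
\begin{equation}\label{eq:rate}
\beps\ \ge\ C\Big(\frac{\log m}{\eta^4k}+\frac{\log n}{\eta^9d}\Big).
\end{equation}

\subsection{Where $k$-anonymity is more accurate}
For fixed $\eta$, condition~\eqref{eq:rate} is necessary up to a constant factor. This is so even for inputs that are already $k$-anonymous, on which every version of $k$-anonymity has similarity $1$. The first half of the proof adapts the single-edge argument of~\cite{EEMM} to a whole class.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all large $n$, all $m\ge n$ and all integers $1\le k,d\le n^{1/4}$. Suppose that $\mathbb E[J(G,\cM(G))]\ge1/2$ for every $k$-anonymous graph $G$ in which all users have degree $d$. If $\cM$ is $\eps$-edge differentially private, then
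\[
\eps k\ge c_0\log m\qquad\text{and}\qquad \eps d\ge c_0\log n.
\]
If $\cM$ is a one-round local mechanism with parameter $\eps$, both inequalities hold with $\beps$ in place of $\eps$.
\end{theorem}

\begin{proof}
We use two standard facts about relative entropy. If an event has probability at least $a$ under $P$ and at most $b\le1$ under $P'$, then
\begin{equation}\label{eq:kl}
\KL(P\|P')\ge a\log(1/b)-\log2.
\end{equation}
If the likelihood ratio of two distributions lies in $[e^{-\tau},e^{\tau}]$, their relative entropy is at most $\min\{\tau,\tau^2/2\}$~\cite{BS}. In particular, in a local mechanism, the messages for two rows that differ in two entries have relative entropy at most $2\beps$. For local mechanisms we apply this conditionally on the public string.

On each graph in the statement, the similarity is at least $1/4$ with probability at least $1/3$. In that case the output has at most $4nd$ edges, of which at least $nd/4$ are true edges. Modify $\cM$ by emptying every output row with more than $32d$ edges. In the case above this affects at most $n/8$ rows, and so removes at most $nd/8$ true edges. The modified mechanism has the same privacy, its rows have at most $32d$ edges, and it outputs at least $nd/24$ true edges in expectation.

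Fix $d$ disjoint blocks of $q=\lfloor m/d\rfloor\ge m^{3/4}/2$ features. A \emph{random row} contains one uniform feature from each block, chosen independently.

\medskip\noindent{\bf The bound on $k$.}
Split the users into groups with sizes in $[k,2k)$, and give each group an independent random row. Choose a uniform user $u$ and a uniform block, and let $f$ be the feature of $u$ in that block. Obtain $G^*$ from $G$ by redrawing the feature of $u$'s group in that block. Let $P$ be the law of $(G,u,f,\cM(G))$ and $P'$ the law of $(G,u,f,\cM(G^*))$.

Under $P$, the output contains $(u,f)$ with probability at least $1/24$. Under $P'$, the feature $f$ is uniform over $dq$ features and independent of $u$ and the output, so this probability is at most $32/q$. The graphs $G$ and $G^*$ differ in fewer than $2k$ rows, and in at most two entries of each. By convexity, $\KL(P\|P')\le4k\eps$ in general, and $\KL(P\|P')\le4k\beps$ for a local mechanism. Now apply~\eqref{eq:kl}.

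\medskip\noindent{\bf The bound on $d$.}
Draw $r=\lfloor\sqrt n\rfloor$ independent random rows, which we call centers. Give each center to $k$ fixed users. Give each remaining user a center with an independent uniform index. There are at most $n^{3/4}$ fixed users. So, for large $n$, some remaining user $u$ has at least $d/25$ true edges in the output in expectation.

Let $f$ be a uniform feature of $x_u$. Obtain $G^*$ by replacing $x_u$ with a fresh random row, and define $P$ and $P'$ as before. Under $P$, the output contains $(u,f)$ with probability at least $1/25$. Under $P'$, given the centers, the output is independent of the index of $u$. If no feature lies in more than $7$ centers, the output therefore contains $(u,f)$ with probability at most $32d\cdot7/(rd)$. Some feature lies in $8$ centers with probability at most $dq(r/q)^8\le128/n$. Hence the probability under $P'$ is $O(1/\sqrt n)$.

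The two graphs differ in at most $2d$ edges, so $\KL(P\|P')\le2d\eps$. In a local mechanism only the message $Y$ of user $u$ changes. Since $x_u$ is itself distributed as a random row, $\KL(P\|P')$ is at most the mutual information $I(x_u;Y)$. The blocks $x_u^{(1)},\dots,x_u^{(d)}$ of $x_u$ are independent, and so
\[
I(x_u;Y)\le\sum_{j=1}^d I\big(x_u^{(j)};Y\ \big|\ (x_u^{(i)})_{i\ne j}\big)\le2d\beps.
\]
Applying~\eqref{eq:kl} completes the proof.
\end{proof}

\subsection{Where differential privacy is more accurate}
A user with several interests can have a unique row even though each interest is shared by many people. This defeats $k$-anonymity, but it is covered by part (c) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sep}
There is a sequence of graphs, with density tending to $0$, on which the mechanism of Theorem~\ref{thm:main} with $\eps=1$ and suitable $k$ and $\eta$ has Jaccard similarity $1-o(1)$ with probability $1-o(1)$. On the same graphs, for every $k'$, every $k'$-anonymous graph has similarity at most $1/\sqrt{k'}+o(1)$.
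\end{theorem}

\begin{proof}
Let $q$ be a large prime and $t=\lceil\log q\rceil$. The users are the $n=q^2$ points of the affine plane over $\mathbb F_q$. Choose $t$ directions. Give each line in these directions $q$ features of its own, adjacent to the points of the line. Then $m=tq^2$, every user has degree $d=tq$, and the density is $1/q$.

Each direction contributes a $q$-anonymous graph. Apply Theorem~\ref{thm:main}(c) with $k=q$, $\eta=1/t$ and $H=G$. The condition on $k$ holds for large $q$, and the similarity is at least $1-1/\sqrt t-O(t^8/q)$.

Now let $H$ be $k'$-anonymous, and let $P$ be the $n\times n$ matrix that averages rows within each class of $H$. It is an orthogonal projection, its entries are at most $1/k'$, and $PH=H$. Two distinct users share at most $q=d/t$ features, so
\[
\|PA\|^2=\sum_{u,v}P_{uv}\ip{x_u}{x_v}\le|E|\,(1/k'+1/t).
\]
Therefore $|E\cap H|=\ip{PA}{H}\le\sqrt{(1/k'+1/t)\,|E|\,|H|}$, while $|E\cup H|\ge\sqrt{|E|\,|H|}$.
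\end{proof}

\section{Algorithms and Analysis}\label{sec:alg}
We now prove Theorem~\ref{thm:main}. Each user sends a noisy copy of her row and several short noisy sketches. The sketches tell the server which rows to average, and averaging $k$ noisy rows removes most of the noise. One averaging step gives a constant factor. Repeating the step on the remaining error gives the factor $1+\eta$.

\subsection{Preliminaries}
We choose absolute constants in the following order: $c\le10^{-4}$ small enough, then $C_0$, $C_1$ and the constant $C$ of the theorem, each large enough. Set
\[
s=c\eta,\qquad\gamma=s^2,\qquad T=\lceil1/\gamma\rceil,\qquad L=\lceil C_0\log n\rceil,\qquad\Lambda=\frac{C_1n\log n}{\gamma^4\,\beps}.
\]
The choice of $C$ ensures that $k\ge C_1\log m/(\gamma^2\beps)$, and that $\Gamma$ is as large a constant multiple of $\Lambda$ as we need. We write $\mathrm{Lap}(\beta)$ for the Laplace distribution with scale $\beta$.

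\medskip\noindent{\bf The noisy matrix.}
Each user adds independent $\mathrm{Lap}(2/\eps)$ noise to every entry of her row and sends the result. The server obtains $\widetilde A=A+Z$.

\medskip\noindent{\bf The sketches.}
Let $h=\min\{\lceil\eps\rceil,L\}$, $\ell=\lceil L/h\rceil$ and $b=\lceil(60/\gamma)^2\rceil$. A sketch has $h$ repetitions. In each repetition, the public string gives every feature a part in $[\ell]$, a bucket in $[b]$ and a sign, all uniform and independent. For repetition $i$ and part $j$, the linear map $\Pi_{ij}:\mathbb R^m\to\mathbb R^b$ sums, in each bucket, the signed coordinates of the features of part $j$ in that bucket.

User $u$ sends two copies of $(\Pi_{ij}x_u)_{i,j}$. To every coordinate of each copy she adds independent $\mathrm{Lap}(\beta)$ noise, where $\beta=4h(T+2)/\eps$. She does this for $T+2$ independent sketches.

\medskip\noindent{\bf Privacy.}
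Changing one entry of $x_u$ changes her row by $1$ in $\ell_1$ norm, and all her sketches together by $2h(T+2)$. By the guarantee of the Laplace mechanism~\cite{DMNS}, each of the two parts of her message costs $\eps/2$. Everything below is done by the server, so the mechanism is one-round local with parameter $\eps$.

\medskip
The analysis uses the messages only through the next two lemmas, which are proved in Appendix~\ref{app:proofs}. Call an $n\times n$ matrix \emph{spread} if its entries lie in $[0,1/k]$ and each row sums to $1$. The first lemma holds for all spread matrices at once, so the server may reuse $\widetilde A$ adaptively.

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-4}$, every spread matrix $X$ and every $M\in[-1,1]^{n\times m}$ satisfy
\[
|\ip{XZ}{M}|\le\gamma\|M\|_1+2\gamma\Lambda.
\]
\end{lemma}

Call a vector in $[-1,1]^m$ \emph{visible} if it is given in the form $x_u-x_v$, $x_u-p$ or $p$, where the server knows $u$, $v$ and the vector $p$.

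\begin{lemma}\label{lem:sketch}
From one sketch, the server can compute a number $\est(y,z)$ for any visible vectors $y$ and $z$. If they are chosen independently of that sketch, then with probability at least $1-2e^{-L/15}$,
\[
|\est(y,z)-\ip yz|\le\gamma\big(\|y\|^2+\|z\|^2\big)+\gamma\Lambda/n.
\]
\end{lemma}

The server computes $O(Tn^2)$ estimates in total. The vectors given to a sketch depend only on the input, on $Z$ and on earlier sketches. Since $\eta\ge1/n$, we have $T=O(n^2)$. So for large $C_0$, with probability at least $1-1/n$, the conclusion of Lemma~\ref{lem:noise} holds and every estimate obeys the bound of Lemma~\ref{lem:sketch}. We assume this for the rest of the section.

\subsection{Initial algorithm}
We call the following algorithm $\alg_1$.
\begin{enumerate}
\item Using the first sketch, compute $\est(x_u-x_v,x_u-x_v)$ for all users $u$ and $v$.
\item For each $u$, let $N(u)$ be the $k$ users $v$ with the smallest estimates, possibly including $u$. Let $X_0$ be the spread matrix whose row $u$ is uniform on $N(u)$.
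\item Output the graph $A_0$ formed by the entries of $X_0\widetilde A$ that are at least $1/2$.
\end{enumerate}
Write $a_u$ for the rows of $A_0$, and let $D_0=\Delta(A_0)=\|A-A_0\|^2$.

\begin{lemma}\label{lem:init}
$D_0\le8\,\opt_k+\Lambda$.
\end{lemma}

\begin{proof}
Let $\delta_{uv}=\|x_u-x_v\|^2$, which is the Hamming distance of the two rows. Its estimate has error at most $2\gamma\delta_{uv}+\gamma\Lambda/n$. Let $S(u)$ be the class of $u$ in an optimal $k$-anonymous graph. The average estimate over $N(u)$ is at most the average estimate over $S(u)$. Hence
\[
\frac1k\sum_{v\in N(u)}\delta_{uv}\le\frac32\cdot\frac1{|S(u)|}\sum_{v\in S(u)}\delta_{uv}+\frac{3\gamma\Lambda}{n}.
\]
By the triangle inequality through the common row of each class, the averages over $S(u)$ sum to at most $2\,\opt_k$. It follows that $\|X_0A-A\|_1\le3\,\opt_k+3\gamma\Lambda$.

On each entry where $A_0$ and $A$ differ, the product of the entries of $X_0\widetilde A-A$ and $A_0-A$ is at least $1/2$. By Lemma~\ref{lem:noise},
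\[
\frac{D_0}2\le\ip{X_0A-A}{A_0-A}+\ip{X_0Z}{A_0-A}\le3\,\opt_k+\gamma D_0+5\gamma\Lambda.
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Improved algorithm}
The server now maintains a weighted graph $B$. Its residual is $R=A-B$, with rows $r_u$. The server does not know these rows, but they are visible.

We would like $R$ to average to almost zero over the classes of every $k$-anonymous graph. In place of a search over partitions, we optimize over the polytope
\[
\cX=\{X:\ X\text{ and }X^{\top}\text{ are both spread}\}.
\]
It has three useful properties. A linear function can be maximized over it in polynomial time. It contains the averaging matrix of every partition into parts of size at least $k$. Finally, if $X\in\cX$ then $X^\top X\in\cX$, because this product is doubly stochastic and $\sum_wX_{wu}X_{wv}\le\frac1k\sum_wX_{wu}=\frac1k$.

We call the following algorithm $\alg_2$.
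\begin{enumerate}
\item Run $\alg_1$. Using the second sketch, compute $\widehat D=\sum_u\est(x_u-a_u,x_u-a_u)$. Set
\[
D=\frac{\max\{\widehat D,0\}+2\Lambda}{1-2\gamma},\qquad
\cK=\big\{M\in[0,1]^{n\times m}:\|M-A_0\|_1\le D\big\},\qquad B=A_0.
\]
\item Perform at most $T$ rounds, each with a new sketch.
\begin{enumerate}
\item[(i)] \emph{Rounding.} Set $\kappa=D-\|B-A_0\|_1\ge0$, and define $\hD(H)=\|B-H\|_1+\kappa$. Among all graphs $H$, let $Q_1$ minimize $\hD(H)$, and let $Q_2$ minimize
\[
\widehat\rho(H)=\frac{\hD(H)}{\hD(\emptyset)+|H|}\qquad(\text{with }0/0=1).
\]
\item[(ii)] \emph{Averaging.} Find $X\in\cX$ maximizing $g=\sum_{u,v}X_{uv}\,\est(r_u,r_v)$. If $g\ge13\gamma D$, replace $B$ with the Euclidean projection of $B+X(\widetilde A-B)$ onto $\cK$, and start the next round.
\item[(iii)] \emph{Correction.} For each user $u$, let $\cW_u$ consist of the vectors $\pm(p-a_u)$, where $p$ is any row of $A_0$, or row $u$ of $Q_1$ or $Q_2$. Choose $w_u\in\cW_u$ maximizing $\est(r_u,w_u)-s\|w_u\|^2$, and let $W$ have rows $w_u$. If these maxima sum to at least $sD$, replace $B$ with the projection of $B+sW$ onto $\cK$, and start the next round.
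\item[(iv)] Otherwise stop, and output $Q_1$, $Q_2$, $B$ and $\kappa$.
\end{enumerate}
\end{enumerate}
If the algorithm has not stopped after $T$ rounds, it outputs the values held at the last step (i).

All steps take polynomial time. Among graphs with $j$ edges, $\hD$ is minimized by the $j$ largest entries of $B$, so $Q_1$ and $Q_2$ are found by sorting. Since $A_0$ is binary, $\cK$ is a cube cut by one halfspace, and projecting onto it is a one-parameter search.

We have $|\widehat D-D_0|\le2\gamma D_0+\gamma\Lambda$. Together with Lemma~\ref{lem:init}, this gives
\begin{equation}\label{eq:D}
D_0+\Lambda\ \le\ D\ \le\ (1+5\gamma)D_0+3\Lambda\ \le\ 9\,\opt_k+5\Lambda.
\end{equation}
In particular $A\in\cK$.

\begin{lemma}\label{lem:stop}
$\alg_2$ stops within $T$ rounds. When it stops,
\begin{align}
\ip{R}{XR}&\le15\gamma D&&\text{for every }X\in\cX,\label{eq:avg}\\
|\ip RW|&\le2s\big(D+\|W\|^2\big)&&\text{for every }W\text{ with row }u\text{ in }\cW_u\text{ for all }u.\label{eq:cor}
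\end{align}
\end{lemma}

\begin{proof}
Initially $\|R\|^2=D_0$. We show that every update decreases $\|R\|^2$ by at least $\gamma D$. By induction we may assume $\|R\|^2\le D_0$, and hence $\|R\|^2+\Lambda\le D$.

\medskip\noindent{\bf Averaging.}
Every $X'\in\cX$ is doubly stochastic, so Lemma~\ref{lem:sketch} gives
\begin{equation}\label{eq:gram}
\Big|\sum_{u,v}X'_{uv}\,\est(r_u,r_v)-\ip R{X'R}\Big|\le2\gamma\|R\|^2+\gamma\Lambda\le2\gamma D.
\end{equation}
Thus $\ip R{X'R}\le g+2\gamma D$ for all $X'\in\cX$. If $g<13\gamma D$, this proves~\eqref{eq:avg}.

Suppose that $g\ge13\gamma D$, and let $X$ be the maximizer. Taking $X'=X^\top X$ shows that $\|XR\|^2\le g+2\gamma D$. Taking $X'=X$ in~\eqref{eq:gram} shows that $\ip R{XR}\ge g-2\gamma D$. Therefore
\[
\|R-XR\|^2\le\|R\|^2-g+6\gamma D.
\]
Let $B^+$ be the new matrix and $R^+=A-B^+$. The point being projected is $B+XR+XZ$. Since $\cK$ is convex and contains $A$, we have $\ip{B+XR+XZ-B^+}{R^+}\le0$, that is,
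\[
\|R^+\|^2\le\ip{R-XR}{R^+}-\ip{XZ}{R^+}.
\]
The first term on the right is at most $\frac12\|R-XR\|^2+\frac12\|R^+\|^2$. Also $\|R^+\|_1\le D_0+D$, so Lemma~\ref{lem:noise} and~\eqref{eq:D} give $|\ip{XZ}{R^+}|\le3\gamma D$. Hence
\[
\|R^+\|^2\le\|R-XR\|^2+6\gamma D\le\|R\|^2-g+12\gamma D\le\|R\|^2-\gamma D.
\]

\medskip\noindent{\bf Correction.}
For every $W$ with rows $w_u\in\cW_u$, Lemma~\ref{lem:sketch} gives
\[
\Big|\sum_u\est(r_u,w_u)-\ip RW\Big|\le\gamma\big(D+\|W\|^2\big).
\]
If the maxima sum to less than $sD$, every such $W$ satisfies $\ip RW\le(s+\gamma)(D+\|W\|^2)$. The sets $\cW_u$ are closed under negation, so~\eqref{eq:cor} follows.

Otherwise the chosen $W$ satisfies $\ip RW\ge(s-\gamma)(D+\|W\|^2)\ge\frac s2(D+\|W\|^2)$. Projection onto $\cK$ does not increase the distance to $A$, so
\[
\|R^+\|^2\le\|R-sW\|^2\le\|R\|^2-s^2\big(D+\|W\|^2\big)+s^2\|W\|^2=\|R\|^2-\gamma D.
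\]

Since $D_0<D$, there are fewer than $1/\gamma$ updates. So one of the $T$ rounds makes no update, and the algorithm stops there.
\end{proof}

From now on $B$, $R$, $\hD$, $Q_1$ and $Q_2$ denote the final values. The next lemma says that $\hD$ is accurate both on all $k$-anonymous graphs and on the two graphs that the server selected.

\begin{lemma}\label{lem:proxy}
If $H$ is $k$-anonymous, or $H\in\{Q_1,Q_2\}$, then
\[
|\hD(H)-\Delta(H)|\le200s\big(\opt_k+\Delta(H)\big)+4\Lambda.
\]
\end{lemma}

\begin{proof}
For any graph $H$ and any $M\in[0,1]^{n\times m}$ we have $\|M-H\|_1=\|M\|_1+|H|-2\ip MH$. Apply this with $M=A$ and with $M=B$. Since $\hD(A_0)=D$ and $\Delta(A_0)=D_0$, every graph $H$ satisfies
\begin{equation}\label{eq:id}
\hD(H)-\Delta(H)=D-D_0+2\ip R{H-A_0}.
\end{equation}
Let $N=\|H-A_0\|^2\le\Delta(H)+D$. We claim that the graphs in the lemma satisfy
\begin{equation}\label{eq:claim}
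|\ip R{H-A_0}|\le4sD+6sN.
\end{equation}
For $H\in\{Q_1,Q_2\}$ this follows from~\eqref{eq:cor} with $W=H-A_0$.

Let $H$ be $k$-anonymous, and let $P\in\cX$ average over its classes. Since $P$ is an orthogonal projection,~\eqref{eq:avg} gives
\begin{equation}\label{eq:PR}
\|PR\|\le4s\sqrt D.
\end{equation}
Because $PH=H$, we can write
\[
H-A_0=P(H-A_0)+(PA_0-A_0).
\]
The inner product of $R$ with the first term is $\ip{PR}{H-A_0}$. Its absolute value is at most $4s\sqrt{DN}\le2s(D+N)$.

For the second term, choose for each $u$ a uniform user $v(u)$ in its class, and let $W$ have rows $a_{v(u)}-a_u\in\cW_u$. Then $\mathbb E\,W=PA_0-A_0$. The triangle inequality for Hamming distance, through the common row of the class in $H$, gives $\mathbb E\|W\|^2\le2N$. Averaging~\eqref{eq:cor} over $W$ yields $|\ip R{PA_0-A_0}|\le2s(D+2N)$. This proves~\eqref{eq:claim}.

By~\eqref{eq:D} we have $0\le D-D_0\le5\gamma D+3\Lambda$. So the absolute value of~\eqref{eq:id} is at most $21sD+12s\Delta(H)+3\Lambda$. Substituting $D\le9\,\opt_k+5\Lambda$ proves the lemma.
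\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy and running time were established above. The constants in the $O(\cdot)$ terms below are absolute and do not depend on $c$. Each part therefore follows by taking $c$ small and $\Gamma/\Lambda$ large.

\medskip\noindent{\bf Part (d).}
This is Lemma~\ref{lem:proxy}, since $\opt_k\le\Delta(H)$.

\medskip\noindent{\bf Part (a).}
Let $H^*$ attain $\opt_k$. We have $\hD(Q_1)\le\hD(H^*)$. Applying Lemma~\ref{lem:proxy} to both graphs gives
\[
(1-200s)\,\Delta(Q_1)\le(1+600s)\,\opt_k+8\Lambda.
\]

\medskip\noindent{\bf Part (b).}
Let $\lambda=\Lambda/|E|$. We may assume $\lambda\le1/100$, since otherwise $\Gamma/|E|\ge1$ and both (b) and (c) are trivial. Define
\[
\rho(H)=\frac{\Delta(H)}{|E|+|H|}\in[0,1],\qquad\phi(x)=\frac{2x}{1+x}.
\]
Then $1-J(G,H)=\phi(\rho(H))$. Lemma~\ref{lem:proxy} for the empty graph gives
\begin{equation}\label{eq:empty}
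\big|\hD(\emptyset)-|E|\big|\le(400s+4\lambda)|E|.
\end{equation}
So the denominators of $\widehat\rho$ and $\rho$ agree up to a factor $1\pm(400s+4\lambda)$, and every graph $H'$ satisfies
\begin{equation}\label{eq:rho}
|\widehat\rho(H')-\rho(H')|\le O\big(s\rho(H')+\lambda\big)+\frac{2\,|\hD(H')-\Delta(H')|}{|E|+|H'|}.
\end{equation}

Let $H$ be $k$-anonymous. From $|H|\le|E|+\Delta(H)$ and $\opt_k\le\min\{\Delta(H),|E|\}$ we get $\opt_k/|E|\le3\rho(H)$. By Lemma~\ref{lem:proxy}, for $H'\in\{H,Q_2\}$ the right side of~\eqref{eq:rho} is $O(s\rho(H')+s\rho(H)+\lambda)$. Since $\widehat\rho(Q_2)\le\widehat\rho(H)$, we conclude that
\[
\rho(Q_2)\le(1+O(s))\,\rho(H)+O(\lambda).
\]
On $[0,\infty)$ the function $\phi$ is increasing, concave and $2$-Lipschitz, with $\phi(0)=0$. Hence $\phi(\rho(Q_2))\le(1+O(s))\,\phi(\rho(H))+O(\lambda)$, which is (b).

\medskip\noindent{\bf Part (c).}
Let $H=H_1+\dots+H_t$, and let $P_i$ average over the classes of $H_i$. By~\eqref{eq:PR} and Cauchy--Schwarz,
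\[
|\ip RH|\le\sum_i\|P_iR\|\,\|H_i\|\le4s\sqrt{tD|H|}.
\]
By~\eqref{eq:id}, $\hD(H)-\Delta(H)=\hD(\emptyset)-|E|+2\ip RH$. Also $D\le10|E|$ by~\eqref{eq:D}. So~\eqref{eq:empty} and~\eqref{eq:rho} give $\widehat\rho(H)\le\rho(H)+O(s\sqrt t+\lambda)$. Lemma~\ref{lem:proxy} and~\eqref{eq:rho} give $\rho(Q_2)\le\widehat\rho(Q_2)+O(s+\lambda)$. Since $\widehat\rho(Q_2)\le\widehat\rho(H)$ and $\phi$ is increasing and $2$-Lipschitz, (c) follows.
\end{proof}

\section{Further consequences}
{\bf Both protections at once.} If the published graph must itself be anonymous, this costs only a constant factor.

\begin{corollary}\label{cor:smooth}
There is an absolute constant $C'$ such that, for $C'\log(nm)/\beps\le k\le n$, a polynomial-time one-round local mechanism with parameter $\eps$ always outputs a $k$-anonymous graph $H$. With probability at least $1-2/n$, this graph is smooth-$k$-anonymous for $G$ and satisfies $\Delta(H)=O(\opt_k+n\log n/\beps)$.
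\end{corollary}

\begin{proof}
Compute $Q_1$ by Theorem~\ref{thm:main} with $\eta=1$ and parameter $\eps/2$. Spend the other $\eps/2$ on an independent noisy matrix with $\mathrm{Lap}(2/\eps)$ noise.

Svitkina~\cite{Svitkina} gives a polynomial-time constant-factor approximation for metric facility location in which every open facility must serve at least $k$ clients. As in~\cite{MN,EEMM}, apply it with the rows of $Q_1$ as clients and as facilities, with Hamming distance and zero opening costs. Restricting centers to these rows loses at most a factor $2$, so the optimum is at most $2(\Delta(Q_1)+\opt_k)$. We obtain a partition into parts of size at least $k$, and a graph $H'$ with equal rows in each part, such that $\Delta(H')=O(\opt_k+\Delta(Q_1))$.

For each part and feature, let $\mu$ be the fraction of the part that is adjacent to the feature in $G$. The second noisy matrix is independent of the partition. By~\eqref{eq:bern} and a union bound, its averages estimate all these fractions within $1/6$, with probability at least $1-1/n$. Let $H$ join the part to the feature exactly when the estimate is at least $2/3$.

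If they are joined then $\mu\ge1/2$, and if not then $\mu<5/6$. In both cases the cost per user is at most $5\min\{\mu,1-\mu\}$, so $\Delta(H)\le5\Delta(H')$. Every class of $H$ is a union of parts, so it has at least $k$ users and satisfies the majority condition.
\end{proof}

\noindent{\bf Correlation clustering.} Part (d) of Theorem~\ref{thm:main} lets us run a non-private algorithm on $B$ and almost keep its ratio. In correlation clustering we partition the vertices of an undirected graph, paying $1$ for each edge between clusters and each non-edge inside a cluster. In the weighted version, a pair with weight $\omega\in[0,1]$ costs $\omega$ if it is separated and $1-\omega$ if it is not.

\begin{corollary}\label{cor:cc}
Suppose that the weighted version has a polynomial-time $\alpha$-approximation. Let $\eps\le1$ and $1/n\le\eta\le1/2$. There is a polynomial-time one-round local mechanism for $n$-vertex graphs, $\eps$-differentially private for each undirected edge, whose clustering, with probability at least $1-1/n$, costs at most
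\[
\alpha\,\frac{1+\eta}{1-\eta}\cdot(\text{optimal cost})+O\Big(\frac{\alpha\,n\log n}{\eta^8\eps^2}\Big).
\]
\end{corollary}

\begin{proof}
Each edge appears in two rows, so we use parameter $\eps/2$. Let $k=\lceil4C\log n/(\eta^4\eps^2)\rceil$. If $k>n$, any clustering meets the bound. Otherwise apply Theorem~\ref{thm:main} to the adjacency matrix, with ones on the diagonal and $k$ empty rows appended.

Represent a clustering by its same-cluster matrix $H$, also with $k$ empty rows appended. Its cost is $\Delta(H)/2$. Emptying the rows of clusters smaller than $k$ changes at most $nk$ entries and makes $H$ $k$-anonymous. So part (d) gives $|\hD(H)-\Delta(H)|\le\eta\Delta(H)+\Gamma+3nk$ for all clusterings at once.

Now $\hD(H)/2$ is a nonnegative constant plus the weighted cost for $\omega_{uv}=(B_{uv}+B_{vu})/2$. An $\alpha$-approximation for these weights is therefore an $\alpha$-approximation for $\hD$, and the bound follows.
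\end{proof}

\section{Conclusion}
Once $k$ and the average degree are logarithmic, edge differential privacy can publish every graph essentially as accurately as the best $k$-anonymization, in polynomial time and without a trusted curator. The worst-case lower bound of~\cite{EEMM} is thus not a reason to prefer $k$-anonymity in this range. Below these thresholds, $k$-anonymity can be much more accurate.

Three questions remain. For $\eps<1$, our lower bound for a trusted curator scales with $1/\eps$ and our mechanism with $1/\eps^2$, and we do not know whether polynomial time can close this gap. We have not optimized the powers of $\eta$. Finally, our messages have length at least $m$ and our server compares all pairs of users, so the largest datasets would need a version whose cost is close to linear in $|E|$.

\appendix
\section{Omitted proofs from Section~\ref{sec:alg}}\label{app:proofs}

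\subsection{Proof of Lemma~\ref{lem:noise}}
By Bernstein's inequality, there is an absolute constant $c_1>0$ such that a sum $\Sigma$ of $N$ independent $\mathrm{Lap}(2/\eps)$ variables satisfies
\begin{equation}\label{eq:bern}
\Pr\big[|\Sigma|\ge\tau\big]\le2\exp\big(-c_1\min\{\eps^2\tau^2/N,\ \eps\tau\}\big).
\end{equation}
Fix $S\subseteq U$ with $|S|=k$ and $F'\subseteq F$ with $|F'|=j\ge1$. Take $N=kj$ and $\tau=\gamma k(j+\Lambda/n)$. Since $\tau/N\ge\gamma$, the minimum in~\eqref{eq:bern} is at least
\[
\gamma\beps\tau=\gamma^2\beps k\,(j+\Lambda/n)\ge C_1(j\log m+k\log n).
\]
There are at most $n^km^j$ choices of $S$ and $F'$ for each $j$. If $c_1C_1\ge5$, the total failure probability is at most $\sum_{j\ge1}2n^{-4k}m^{-4j}\le n^{-4}$. Outside this event, for all $S$ of size $k$ and all $F'$,
\begin{equation}\label{eq:rect}
\frac1k\Big|\sum_{v\in S,\ f\in F'}Z_{vf}\Big|\le\gamma|F'|+\frac{\gamma\Lambda}n.
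\end{equation}

Each row of a spread matrix is a convex combination of uniform distributions on sets of $k$ users. Each vector $p\in[0,1]^m$ is the mean of the indicator of a random set $F'$ with $\mathbb E|F'|=\|p\|_1$. Averaging~\eqref{eq:rect} therefore gives $|\ip{(XZ)_u}{p}|\le\gamma\|p\|_1+\gamma\Lambda/n$ for every row $u$. Apply this to the positive and the negative part of row $u$ of $M$, and sum over $u$.\qed

\subsection{Proof of Lemma~\ref{lem:sketch}}
By linearity, the server obtains $\Pi_{ij}y+\xi_{ij}$ from the first copies and $\Pi_{ij}z+\xi'_{ij}$ from the second copies. The coordinates of all the $\xi_{ij}$ and $\xi'_{ij}$ are independent and centered, with variance at most $\sigma^2=4\beta^2$. Define $\est(y,z)$ as a median of the $h\ell\ge L$ numbers
\[
Y_{ij}=\ell\,\ip{\Pi_{ij}y+\xi_{ij}}{\Pi_{ij}z+\xi'_{ij}}.
\]
Let $V=\|y\|^2+\|z\|^2$. Let $p_{ij}$ and $V_{ij}$ be the sums of $y_fz_f$ and of $y_f^2+z_f^2$ over the features in part $j$ of repetition $i$.

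\medskip\noindent{\bf The parts.}
Fix signs $e_{ij}\in\{\pm1\}$. The quantity $\sum_{i,j}e_{ij}(p_{ij}-\ip yz/\ell)$ is a sum of independent centered terms, one for each repetition and feature. The term for feature $f$ lies in an interval of length $2|y_fz_f|$, and $\sum_fy_f^2z_f^2\le V$. By Hoeffding's inequality, the sum exceeds $2h\sqrt{\ell V}$ with probability at most $e^{-2h\ell}$. A union bound over the $2^{h\ell}$ sign patterns shows that, with probability at least $1-e^{-h\ell}$,
\[
\frac1{h\ell}\sum_{i,j}|\ell p_{ij}-\ip yz|\le2\sqrt{\ell V}.
\]
Condition on parts for which this holds. The average of $\ell V_{ij}$ is exactly $V$. By Markov's inequality, at least $80\%$ of the pairs $(i,j)$ satisfy both
\[
|\ell p_{ij}-\ip yz|\le20\sqrt{\ell V}\qquad\text{and}\qquad\ell V_{ij}\le10V.
\]
Call these pairs good.

\medskip\noindent{\bf The buckets, signs and noise.}
Given the parts, the $Y_{ij}$ are independent and $\mathbb E\,Y_{ij}=\ell p_{ij}$. The variance of $\ip{\Pi_{ij}y}{\Pi_{ij}z}$ is
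\[
\frac1b\sum_{f\ne f'}\big(y_f^2z_{f'}^2+y_fz_fy_{f'}z_{f'}\big)\le\frac{V_{ij}^2}b,
\]
where $f$ and $f'$ range over the part. The three terms involving noise are uncorrelated with this term and with each other. Their variances sum to at most $\sigma^2V_{ij}+b\sigma^4$. So for a good pair, the standard deviation of $Y_{ij}$ is at most $10V/\sqrt b+\ell\sqrt b\,\sigma^2$.

By Chebyshev's inequality, each good pair satisfies, with probability at least $8/9$,
\begin{equation}\label{eq:med}
|Y_{ij}-\ip yz|\le20\sqrt{\ell V}+\frac{30V}{\sqrt b}+3\ell\sqrt b\,\sigma^2.
\end{equation}
If $\ell=1$, then $p_{ij}=\ip yz$ and the first term on the right can be omitted. The expected fraction of pairs satisfying~\eqref{eq:med} is at least $0.7$. By Hoeffding's inequality, more than half of the pairs satisfy it, except with probability $e^{-0.08h\ell}$. In that case the median satisfies it too. The two failure probabilities sum to at most $2e^{-L/15}$.

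\medskip\noindent{\bf The error.}
We have $30V/\sqrt b\le\gamma V/2$. If $\ell\ge2$, then $h=\lceil\eps\rceil$ and hence $\sigma\ge1$, so
\[
20\sqrt{\ell V}\le\frac{\gamma V}2+\frac{200\,\ell\sigma^2}\gamma.
\]
In both cases the error is at most $\gamma V+O(\ell\sigma^2/\gamma)$. Finally, $\ell\le2L/h$, $\sigma=O(h/(\gamma\eps))$ and $h/\eps^2\le2/\beps$. The second term is therefore $O(L/(\gamma^3\beps))$, which is at most $\gamma\Lambda/n$ when $C_1$ is large enough.\qed

\end{document}
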